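\documentclass{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\cC{\mathcal C}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cconv{\overline{\textup{conv}}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{Blackwell Approachability and the Order of Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies Blackwell's approachability game when the moves of the two players are interleaved arbitrarily: the approaching player picks its $t$-th action knowing the first $g(t)$ actions of the opponent. First, every target which can be approached in some such order has a critical ratio $c^*\in[0,\infty]$, and an order with $g(t)/t\to c$ suffices iff $c\geq c^*$. A minimax hypothesis is needed when $c=c^*=1$, and in no other case. In particular, foresight saturates: all superlinear $g$ give the same approachable sets. Second, a ratio of size $\exp\exp(\epsilon^{-\Theta(d)})$ suffices to come within $\epsilon$ of such a target in $\R^d$, and for $d\geq 10$ it is necessary in the worst case. A single $4\times4$ game exhibits every critical ratio, and also a target which can be approached with knowledge of the entire future, but under no $g$.
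\end{abstract}

\maketitle

\section{Introduction.}

Two players repeatedly pick actions $x_t\in\cX$ and $y_t\in\cY$, and each round produces a vector $f(x_t,y_t)\in\R^d$. The first player \emph{approaches} a set $S$ if it drives the average of these vectors to $S$, whatever the opponent does (Blackwell~\cite{blackwell}). The sets for which this is possible were characterized by Hou~\cite{hou} and Spinat~\cite{spinat}.

Telgarsky~\cite{telgarsky} asked what scalar minimax theory contributes to this game, and found that it governs the order of play: if every scalarization $\ip{\lambda}{f}$ has a saddle point, it makes no difference who moves first within a round. This compares two ways of shuffling the quantifiers $\exists x_1\exists x_2\cdots$ into the quantifiers $\forall y_1\forall y_2\cdots$. A general shuffle is described by a nondecreasing function $g$, where $x_t$ is chosen after $y_1,\dots,y_{g(t)}$, and the two just mentioned are $g(t)=t-1$ and $g(t)=t$. So which changes of order can alter the winner?

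For convex targets nothing is gained beyond $g(t)=t$, which may explain why the question appears not to have been raised. For general closed targets the answer is as follows. It holds for arbitrary action sets and bounded payoffs.
\begin{itemize}
\item Foresight saturates. A target which is approachable under some $g$, however fast it grows, is approachable under every $g$ with $g(t)/t\to\infty$. Thus seeing $t\log\log t$ moves is as good as seeing $2^{2^t}$ moves. Seeing all moves can be strictly better. (Cf.\ Theorems~\ref{thm:saturation} and~\ref{thm:example}.)
\item More generally, each such target has a critical ratio $c^*\in[0,\infty]$, and an order with $g(t)/t\to c$ suffices iff $c\geq c^*$. The case $c=c^*=1$ holds for all targets exactly when the game has the minimax property; the other cases hold in every game. Every value of $c^*$ occurs. (Cf.\ Theorems~\ref{thm:main} and~\ref{thm:example}.)
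\item Saturation is slow. A ratio $\exp\exp(\epsilon^{-O(d)})$ always brings the player within $\epsilon$ of such a target, and there are finite games where $\exp\exp(\epsilon^{-\Omega(d)})$ is required. (Cf.\ Theorems~\ref{thm:saturation} and~\ref{thm:lower}.)
\end{itemize}

Within approachability, the closest earlier work besides~\cite{telgarsky} is that of Mannor and Tsitsiklis~\cite{mt}, where the opponent responds within each round, and of Lagziel and Lehrer~\cite{ll}, who approach convex sets when information arrives late. Foresight has been studied in automata theory, under the name of delay games. Holtmann, Kaiser, and Thomas~\cite{hkt} proved that a bounded lookahead $g(t)-t$ is as good as any other for $\omega$-regular objectives. Klein and Zimmermann~\cite{kz} showed that the right bound is exponential in the size of the automaton, and Zimmermann~\cite{zimmermann} proved that, for max-regular objectives, all unbounded lookaheads with a large enough initial value are equivalent. Saturation is not automatic for infinite-state objectives: context-free ones can require lookahead of nonelementary growth (Fridman, L\"oding, and Zimmermann~\cite{flz}). These theorems do not cover approachability, where even the lookaheads $t$ and $2t$ are inequivalent, but ideas from them are used below and credited where they appear.

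After the definitions in Section~\ref{sec:background}, the paper proceeds from the largest orders to the smallest. Section~\ref{sec:super} proves saturation. Section~\ref{sec:linear} treats finite ratios, isolates the use of minimax theory, and assembles the main theorem. Section~\ref{sec:walk} proves the doubly exponential lower bound by embedding a combinatorial game in a Blackwell game. The $4\times4$ example is in Appendix~\ref{sec:example}.

\section{Background.}
\label{sec:background}

Let $B$ be the closed Euclidean unit ball of $\R^d$. A \emph{target} is a nonempty closed set $S\subseteq\R^d$. Write $\rho(z,S)$ for the distance from $z$ to $S$, and $S_\epsilon:=\{z:\rho(z,S)\leq\epsilon\}$. For any sequence of vectors, $\bar z_t:=t^{-1}\sum_{s\leq t}z_s$. A game consists of nonempty sets $\cX,\cY$, which also name the players, and a bounded payoff function, scaled so that $f:\cX\times\cY\to B$. The average payoff is $\phi_t:=t^{-1}\sum_{s\leq t}f(x_s,y_s)$. Play is deterministic, and a \emph{finite game} means that $\cX,\cY$ are simplices of mixed actions and $f$ is bilinear.

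\begin{definition}
A game has the \emph{minimax property} if, for every $\lambda\in\R^d$,
\[
\inf_{x\in\cX}\sup_{y\in\cY}\ip{\lambda}{f(x,y)}=\sup_{y\in\cY}\inf_{x\in\cX}\ip{\lambda}{f(x,y)}.
\]
\end{definition}

Telgarsky~\cite{telgarsky} also requires a saddle point, which will not be needed. Finite games have the minimax property by von Neumann's theorem.

\begin{definition}
An \emph{order} is a nondecreasing map $g:\{1,2,\dots\}\to\{0,1,2,\dots\}$. A \emph{strategy} is any map $\sigma:\cY^\N\to\cX^\N$. It \emph{obeys} $g$ if each $x_t$ depends only on $y_1,\dots,y_{g(t)}$, and it \emph{approaches} $S$ if
\[
\lim_{t\to\infty}\ \sup_{y\in\cY^\N}\rho(\phi_t,S)=0.
\]
Say $S$ is \emph{approachable under $g$} if some strategy does both.
\end{definition}

For $g(t)=t-1$ this is the usual definition. Changing finitely many actions does not affect the limit, so it is always enough to obey $g$ for large $t$. In particular, approachability under $g$ implies approachability under any order which is eventually at least $g$.

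\begin{definition}
A target is \emph{feasible} if it is approachable under some order. Its \emph{critical ratio} is then
\[
c^*(S):=\inf\Big\{\limsup_{t\to\infty}g(t)/t\ :\ S\text{ is approachable under }g\Big\}\in[0,\infty].
\]
\end{definition}

The action sets have no convex structure, but Blackwell's greedy rule provides a substitute.

\begin{lemma}
\label{lem:round}
Let $A_t\subseteq B$ and $z_t\in\cconv A_t$ for $t\geq1$. One can choose $a_t\in A_t$, as a function of $(A_s,z_s)_{s\leq t}$, so that $\|\bar a_t-\bar z_t\|\leq\sqrt{6/t}$ for all $t$.
\end{lemma}
\begin{proof}
Set $D_t:=\sum_{s\leq t}(a_s-z_s)$. Since $z_t\in\cconv A_t$, some $a_t\in A_t$ has $\ip{D_{t-1}}{a_t-z_t}\leq1$. This choice gives $\|D_t\|^2\leq\|D_{t-1}\|^2+2+4$.
\end{proof}

Set $F(y):=\cconv f(\cX,y)$. A \emph{relaxed strategy} assigns to each $y\in\cY^\N$ a sequence of points $z_t\in F(y_t)$; obeying an order is defined as before. Two facts will be used repeatedly.
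\begin{itemize}
\item If a relaxed strategy obeys an order with $g(t)\geq t$, then Lemma~\ref{lem:round} \emph{rounds} it to a strategy which obeys $g$ and has $\|\phi_t-\bar z_t\|\leq\sqrt{6/t}$.
\item By Tychonoff's theorem, the relaxed strategies form a compact space under pointwise convergence. The requirement that $z_t$ depend only on specified coordinates of $y$ is a closed condition.
\end{itemize}

\begin{remark}
If any strategy at all approaches $S$, then constant sequences show that every $F(y)$ meets $S$. When $S$ is convex, choosing $z_t\in F(y_t)\cap S$ and rounding then approaches $S$ under $g(t)=t$. Ratios above $1$ therefore concern only nonconvex targets.
\end{remark}

\section{Superlinear Orders.}
\label{sec:super}

An average moves appreciably only when $t$ changes by a constant factor, so its natural time scale is logarithmic (cf.\ As Soulaimani, Quincampoix, and Sorin~\cite{aqs}). For $i\geq0$, call the rounds $2^i+1,\dots,2^{i+1}$ \emph{octave $i$}.

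\begin{definition}
A \emph{letter} is a tuple $o=(y_1,\dots,y_n)\in\cY^n$ with $n$ a power of two. A \emph{reply} to $o$ is a tuple $(u_1,\dots,u_n)$ with $u_j\in F(y_j)$. The \emph{path} of this reply from $p\in B$ is the sequence
\[
\frac{np+u_1+\dots+u_j}{n+j},\qquad 0\leq j\leq n.
\]
\end{definition}

The opponent's moves in one octave form a letter, and the averages of a relaxed strategy follow a path. Note the following contraction: if the starting point moves by $e$, then every point of the path moves by at most $e$, and the endpoint moves by $e/2$.

The plan is to satisfy a strategy which demands enormous foresight by showing it a much longer version of the real play. The longer version is built by repeating stretches of letters in a way that leaves the possible transitions unchanged. Exchanging blocks for longer equivalent blocks, while staying one block ahead, is the method of Holtmann, Kaiser, and Thomas~\cite{hkt} and Klein and Zimmermann~\cite{kz}, and refining the equivalence from block to block is due to Zimmermann~\cite{zimmermann}. Two features of averages make the method applicable here. A letter can be replayed in any later octave, and the contraction keeps discretization errors from accumulating.

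\begin{lemma}
\label{lem:pump}
Let $1\geq\delta_1\geq\delta_2\geq\cdots$ be positive, with limit $\delta_\infty\geq0$. Set
\[
n_k:=\big\lfloor 2^{(3/\delta_k)^{2d}}\big\rfloor,\qquad i_0:=0,\qquad i_k:=n_1+\dots+n_k.
\]
Define an order by $h(1):=1$ and $h(t):=2^{i_{k+1}}$ for $2^{i_{k-1}}<t\leq2^{i_k}$. If $S_r$ is feasible for every $r>0$, then $S_{9\delta_\infty}$ is approachable under $h$.
\end{lemma}

\begin{proof}
Let \emph{block $k$} consist of the octaves $i_{k-1},\dots,i_k-1$, so that the opponent's moves in it form a word $w_k$ of $n_k$ letters. Under $h$, the moves of $\cX$ in block $k$ may depend on $w_1,\dots,w_{k+1}$.

Fix $r>0$. Since $S_{r/2}$ is feasible, there are an order $g$, a strategy $\sigma$ obeying it, and an integer $I_0\geq0$ such that $\sigma$ guarantees $\phi_t\in S_r$ for all $t\geq2^{I_0}$.

\emph{Transitions.} Choose a $\delta_k$-net $Q_k\subseteq B$ with $|Q_k|\leq(3/\delta_k)^d$, and for $z\in B$ let $[z]_k$ be a point of $Q_k$ within $\delta_k$ of $z$. For a letter $o$, let $\cR^k_o$ be the set of $(p,q)\in Q_k\times Q_k$ such that some reply to $o$ has a path from $p$ which stays in $S_{r+\delta_k}$ and ends within $2\delta_k$ of $q$. For a word $w$, let $\cR^k_w$ be the composition of the relations of its letters, read from left to right.

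There are at most $n_k$ relations on $Q_k$, while $w_k$ has $n_k+1$ prefixes. So $w_k=\alpha\beta\gamma$ with $\beta$ nonempty and $\cR^k_{\alpha\beta}=\cR^k_\alpha$. Consequently
\begin{equation}
\label{eq:pump}
\cR^k_{\alpha\beta^N\gamma}=\cR^k_{w_k}\qquad\text{for all }N\geq1.
\end{equation}

\emph{The simulation.} A simulated opponent plays a fixed action for $2^{I_0}$ rounds, and then plays words $w'_1,w'_2,\dots$, one letter per octave. Here $w'_k:=\alpha\beta^N\gamma$ occupies the octaves $I_{k-1},\dots,I_k-1$, and $N\geq1$ is the least integer for which
\begin{equation}
\label{eq:long}
2^{I_k}\geq g\big(2^{I_{k-1}}\big).
\end{equation}
Since letters are only inserted, every copy of the letter from real octave $i$ falls in a simulated octave $i'\geq i$. It is played there by repeating each of its actions $2^{i'-i}$ times.

Run $\sigma$ against this sequence, and let $P_i$ be the simulated average at time $2^i$. Suppose simulated octave $i$ carries a letter $o$ of $w'_k$. Averaging the simulated payoffs over the repetitions of each action gives a reply to $o$. Its path from $P_i$ consists of simulated averages, so it stays in $S_r$, and it ends at $P_{i+1}$. Starting the same reply from $[P_i]_k$ shows $([P_i]_k,[P_{i+1}]_k)\in\cR^k_o$. Composing these and using \eqref{eq:pump},
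\begin{equation}
\label{eq:run}
\big([P_{I_{k-1}}]_k,\,[P_{I_k}]_k\big)\in\cR^k_{w_k}.
\end{equation}
By \eqref{eq:long} for $k+1$, this pair is determined by $w_1,\dots,w_{k+1}$.

\emph{The real play.} Take any $z_1\in F(y_1)$. In block $k$, select intermediate net points and replies witnessing \eqref{eq:run}, as a function of that pair and of $w_k$, and play those replies. This is a relaxed strategy obeying $h$.

Let $k(i)$ be the block containing octave $i$, and let $p_i\in Q_{k(i)}$ be the selected net point at the start of that octave. The selected reply, started from $p_i$, ends within $4\delta_{k(i)}$ of $p_{i+1}$. Indeed, the definition of the relation contributes $2\delta_{k(i)}$, and at the end of block $k$ the change from $[P_{I_k}]_k$ to $[P_{I_k}]_{k+1}$ contributes at most $2\delta_k$ more. By the contraction, $\|\bar z_{2^i}-p_i\|\leq e_i$, where
\[
e_0:=2,\qquad e_{i+1}:=e_i/2+4\delta_{k(i)}.
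\]
Hence, for every opponent sequence and every $i$,
\begin{equation}
\label{eq:uniform}
\rho(\bar z_t,S)\leq r+\delta_{k(i)}+e_i\qquad\text{for all $t$ in octave $i$}.
\end{equation}

\emph{Removing $r$.} Neither $h$ nor $(e_i)$ depends on $r$. The relaxed strategies which obey $h$ and satisfy \eqref{eq:uniform} thus form nonempty compact sets which shrink as $r\downarrow0$. One of them therefore satisfies \eqref{eq:uniform} with $r=0$. Since $e_i\to8\delta_\infty$, rounding it completes the proof.
\end{proof}

\begin{theorem}
\label{thm:saturation}
Suppose $S_r$ is feasible for every $r>0$, as happens when $S$ is feasible. Then:
\begin{enumerate}
\item $S$ is approachable under every order with $g(t)/t\to\infty$;
\item $c^*(S_\epsilon)\leq 2^{2^{(28/\epsilon)^{2d}}}$ for all $\epsilon\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:pump}, a round $t$ of block $k$ has $t\geq k$ and $h(t)/t\leq2^{2n_{k+1}}$. For the first claim, let $\delta_k\downarrow0$ so slowly that $2^{2n_{k+1}}\leq\inf_{t\geq k}g(t)/t$ for all large $k$. Then $h\leq g$ eventually. For the second, take $\delta_k:=\epsilon/9$ for all $k$, and use $1+(27/\epsilon)^{2d}\leq(28/\epsilon)^{2d}$.
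\end{proof}

\section{Linear Orders.}
\label{sec:linear}

Until Theorem~\ref{thm:main}, fix $c\in[0,\infty)$, an order $g$ with $\liminf_t g(t)/t\geq c$, and a target $S$ such that
\begin{equation}
\label{eq:hyp}
S_\epsilon\text{ is feasible and }c^*(S_\epsilon)\leq c\qquad\text{for every }\epsilon>0.
\end{equation}
The aim is to approach $S$ under $g$. By \eqref{eq:hyp}, for each $j\geq1$ there are a strategy $\sigma_j$ and an integer $T_j\geq j$ with the following property: for all $t\geq T_j$, one has $\phi_t\in S_{1/j}$, and $x_1,\dots,x_t$ depend only on the first $(c+1/j)t$ moves of the opponent.

There are two steps. A rescaled limit of the $\sigma_j$ gives a strategy for the reference order
\[
g_c(t):=\lfloor ct\rfloor+1;
\]
the relevant fact is that $\lceil(c+1/j)t\rceil\leq g_c(t)$ for fixed $t$ and large $j$. It then remains to make up the $o(t)$ moves by which $g$ may fall short of $g_c$. When $c\neq1$, this is done by matching round $t$ of one game with $m_t$ rounds of another, where $m_t$ grows slowly.

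\begin{lemma}
\label{lem:clock}
Let $\beta>1$, and let $(\delta_s)_{s\geq1}$ be positive and nonincreasing with limit $0$. There are positive integers $m_t\to\infty$, with partial sums $M_t$, such that:
\begin{enumerate}
\item $\sum_{s\leq t}|m_s/M_t-1/t|\to0$ as $t\to\infty$;
\item for all large $s$, if $t\geq(\beta-\delta_s)s$ then $M_t\geq(\beta+\delta_s)M_s$.
\end{enumerate}
\end{lemma}

The first property says that averages do not notice the change of time, and the second says that it slightly enlarges ratios near $\beta$. The calculation is in Appendix~\ref{sec:clock}.

\subsection{Sufficient Conditions under Foresight.}

\begin{lemma}
\label{lem:reference}
If $c\geq1$, some strategy obeying $g_c$ guarantees $\rho(\phi_t,S)\leq\sqrt{6/t}$ for all $t$.
\end{lemma}
\begin{proof}
Run $\sigma_j$ against the sequence in which each $y_t$ is repeated $T_j$ times, and let $z_t\in F(y_t)$ be the mean payoff over the copies of $y_t$. This relaxed strategy has $\bar z_t\in S_{1/j}$ for all $t\geq1$, and $z_t$ depends only on the first $\lceil(c+1/j)t\rceil$ moves. A cluster point as $j\to\infty$ obeys $g_c$ and has $\bar z_t\in S$ for all $t$. Round it.
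\end{proof}

\begin{proposition}
\label{prop:foresight}
If $c>1$, then $S$ is approachable under $g$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:clock} with $\beta=c$, choosing $\delta_s\geq1/s$ so that $g(s)\geq(c-\delta_s)s$. Since $M_t\geq t$, for large $t$
\[
M_{g(t)}\geq(c+\delta_t)M_t\geq cM_t+1\geq g_c(M_t).
\]
Run the strategy of Lemma~\ref{lem:reference} against the sequence in which $y_t$ is repeated $m_t$ times, and let $z_t\in F(y_t)$ be the mean payoff over these copies. By the display, $z_1,\dots,z_t$ depend only on $y_1,\dots,y_{g(t)}$ for large $t$. The simulated average at time $M_t$ is $\sum_{s\leq t}m_sz_s/M_t$, so Lemma~\ref{lem:clock}(1) gives $\rho(\bar z_t,S)\to0$ uniformly. As $g(t)\geq t$ eventually, rounding gives the result.
\end{proof}

\subsection{Sufficient Conditions under Delay.}

When $c<1$, it is $\cX$ who commits first, and its actions are best viewed as sets from which the opponent picks a point. For $\mathbf x=(x_1,\dots,x_m)$, define the compact convex set
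\[
C(\mathbf x):=\frac1m\sum_{i=1}^m\cconv f(x_i,\cY).
\]
Let $\cC$ be the closure of the family of all these sets in the Hausdorff metric; it is compact by Blaschke's selection theorem. There are numbers $\omega_m\to0$ such that every $C\in\cC$ is within $\omega_m$ of $C(\mathbf x)$ for some $\mathbf x$ of length exactly $m$. To see this, take an arbitrarily fine finite net of $\cC$ consisting of sets $C(\mathbf x)$, and note that extending a tuple of length $l$ periodically to length $m$ moves $C(\mathbf x)$ by at most $2l/m$.

\begin{proposition}
\label{prop:delay}
If $0\leq c<1$, then $S$ is approachable under $g$.
\end{proposition}
\begin{proof}
Consider the auxiliary game where the player picks $C_t\in\cC$, the opponent picks $p_t\in B$, and the payoff is the projection $\pi(C_t,p_t)$ of $p_t$ onto $C_t$. Fix $c'\in(c,1)$ and an integer $t_0\geq1/(1-c')$, so that $g_c(t)\leq\lceil c't\rceil\leq t-1$ for $t>t_0$.

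For each $j$ with $c+1/j\leq c'$, define an auxiliary strategy by simulating $\sigma_j$ in groups of $T_j$ rounds. For $t\leq t_0$, let $C_t$ be a fixed set, and let the simulated opponent use a fixed action throughout group $t$. For $t>t_0$, the tuple $\mathbf x$ played by $\sigma_j$ in group $t$ is determined by earlier groups; play $C_t:=C(\mathbf x)$. Given $p_t$, Lemma~\ref{lem:round} supplies simulated opponent moves for group $t$ whose mean payoff is within $\sqrt{6/T_j}$ of $\pi(C_t,p_t)$. The average auxiliary payoff at time $t$ is then within $1/j+\sqrt{6/j}+2t_0/t$ of $S$, and $C_t$ depends only on those $p_s$ with $t_0<s\leq\lceil(c+1/j)t\rceil$.

Since $\cC$ is compact and $\pi$ is continuous, these strategies have a pointwise cluster point whose average payoff is always within $2t_0/t$ of $S$. For this strategy, $C_t$ depends only on those $p_s$ with $t_0<s\leq g_c(t)$, and is fixed for $t\leq t_0$.

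Now take $(m_t)$ from Lemma~\ref{lem:clock}, with parameters specified below. In the real rounds $M_{t-1}+1,\dots,M_t$, play a tuple $\mathbf x$ with $C(\mathbf x)$ within $\omega_{m_t}$ of $C_t$, and report the mean real payoff of these rounds as $p_t$. Then $p_t\in C(\mathbf x)$, so $\|p_t-\pi(C_t,p_t)\|\leq\omega_{m_t}\to0$. Lemma~\ref{lem:clock}(1) gives $\rho(\phi_{M_t},S)\to0$ uniformly. It also gives $m_t/M_t\to0$, which covers the intermediate rounds.

It remains to obey $g$. If $c=0$, then $g_c\equiv1$, so $C_t$ depends on nothing and any parameters will do. Otherwise take $\beta:=1/c$, and choose $\delta_s\geq(\beta+1)/s$ so that $g(u)\geq u/(\beta+\delta_s)$ whenever $s$ is large and $u\geq s$. For large $t$ and $s:=g_c(t)$, one has $t-1\geq\beta(s-1)-1\geq(\beta-\delta_s)s$. Hence $M_{t-1}\geq(\beta+\delta_s)M_s$, and so $g(M_{t-1})\geq M_s$. Thus $p_1,\dots,p_s$ are known by the time $C_t$ is needed.
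\end{proof}

\subsection{The Critical Ratio and Minimax Theory.}

The change of time gains nothing at ratio $1$, and this is where minimax theory enters. The player will choose the moves of a simulated opponent so as to keep the real and simulated plays together, as in the control with a guide of Krasovskii and Subbotin~\cite{ks}.

\begin{proposition}
\label{prop:one}
If $c=1$ and the game has the minimax property, then $S$ is approachable under $g$.
\end{proposition}
\begin{proof}
Let $\sigma$ be given by Lemma~\ref{lem:reference}, so it obeys $g_1(t)=t+1$. The player constructs $y'\in\cY^\N$ along with its own moves. Write $x':=\sigma(y')$, and
\[
D_t:=\sum_{s\leq t}\big(f(x_s,y_s)-f(x'_s,y'_s)\big),\qquad a(t):=\max\{0,\min\{g(t),t-2\}\}.
\]
In round $t$, the moves $y'_1,\dots,y'_{t-1}$ have been chosen, and they determine $x'_1,\dots,x'_{t-2}$. So $\lambda_t:=D_{a(t)}$ is known. By the minimax property, there are $x_t$ and $y'_t$ with
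\[
\sup_{y}\ip{\lambda_t}{f(x_t,y)}\leq\inf_x\ip{\lambda_t}{f(x,y'_t)}+1.
\]
This choice gives $\ip{\lambda_t}{D_t-D_{t-1}}\leq1$. Since $\|D_{t-1}-\lambda_t\|\leq2(t-1-a(t))$,
\[
\|D_t\|^2\leq\|D_{t-1}\|^2+2+8(t-1-a(t))+4.
\]
As $t-a(t)=o(t)$, summing yields $\|D_t\|=o(t)$ uniformly. The simulated average approaches $S$, hence so does the real one.
\end{proof}

The four cases combine into the main result.

\begin{theorem}
\label{thm:main}
Let $S$ be a target and $g$ an order.
\begin{enumerate}
\item $S$ is feasible iff every $S_\epsilon$ with $\epsilon>0$ is feasible, and then $c^*(S)=\sup_{\epsilon>0}c^*(S_\epsilon)$.
\item Let $S$ be feasible, and if $c^*(S)=1$ assume the minimax property. Then $S$ is approachable under $g$ if $\liminf_tg(t)/t\geq c^*(S)$, and only if $\limsup_tg(t)/t\geq c^*(S)$. In particular, when $g(t)/t\to c\in[0,\infty]$,
\[
S\text{ is approachable under }g\qquad\iff\qquad c\geq c^*(S).
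\]
Without the minimax property, this equivalence can fail only for $c=c^*(S)=1$.
\item In every game without the minimax property, it does fail for some halfspace.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The statement on feasibility follows from Theorem~\ref{thm:saturation}, and clearly $c^*(S)\geq\sup_\epsilon c^*(S_\epsilon)$. Conversely, \eqref{eq:hyp} holds for every finite $c$ above this supremum. For each such $c\neq1$, Propositions~\ref{prop:foresight} and~\ref{prop:delay} give $c^*(S)\leq c$.

(2) The definition of $c^*$ gives necessity, and also gives sufficiency when $\liminf_tg(t)/t>c^*(S)$; neither uses the minimax property. In the case of equality, apply Proposition~\ref{prop:delay}, Proposition~\ref{prop:one}, Proposition~\ref{prop:foresight}, or Theorem~\ref{thm:saturation}, according to the value of $c^*(S)$.

(3) The example is Telgarsky's~\cite{telgarsky}. Suppose $\ip{\lambda}{f}$ has upper value $a$ and lower value $b<a$, and let $H:=\{z:\ip{\lambda}{z}\leq(a+b)/2\}$. Under $g(t)=t$, the player can place every payoff in $H$. Under $g(t)=t-1$, the opponent can keep $\ip{\lambda}{f}\geq(3a+b)/4$ in every round. So $c^*(H)=1$, and the second order does not suffice.
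\end{proof}

The approach-or-avoid alternative of~\cite{telgarsky} also extends to these orders. For unbounded $g$, let the opponent choose $y_u$ knowing every $x_t$ with $g(t)<u$.

\begin{corollary}
Let $g$ be unbounded with $g(t)/t\to c\in[0,\infty]$, and if $c=1$ assume the minimax property. Either $S$ is approachable under $g$, or for some $\epsilon>0$ the opponent can force $\phi_t\notin S_\epsilon$ for infinitely many $t$.
\end{corollary}
\begin{proof}
If $S$ is not approachable under $g$, then by Theorem~\ref{thm:main} neither is some $S_\epsilon$. It follows that there is no finite position, and no $T$, from which $\cX$ can guarantee $\phi_t\in S_\epsilon$ for all $t\geq T$. Otherwise it could pretend that this position had occurred, which misrepresents only finitely many payoffs, and approach $S_\epsilon$. Games of perfect information with an open winning condition are determined (Gale and Stewart~\cite{gs}), so from any position the opponent can force an exit from $S_\epsilon$ after any given time. It does so repeatedly.
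\end{proof}

\begin{remark}
In a finite game, $c^*(S)\leq1$ is thus ordinary approachability, while $c^*(S)=0$ is the 1-forcibility of~\cite{telgarsky}, meaning $f(x,\cY)\subseteq S$ for some $x$. Indeed, if $c^*(S)=0$ then $S$ is approachable under $g\equiv0$, and any cluster point $x$ of $(\bar x_t)$ has this property. Conversely, such an $x$ can be played forever.
\end{remark}

\section{Walking Games.}
\label{sec:walk}

This section shows that both exponentials in Theorem~\ref{thm:saturation} are needed. The games are very simple: $\cX=\cY$ is the simplex of probability vectors on a finite set $V$, and
\begin{equation}
\label{eq:product}
f(x,y):=(\Phi x,\Phi y),
\end{equation}
where $\Phi$ is linear and sends each vertex $v\in V$ to a unit vector. Halving the payoffs and the target restores the normalization of Section~\ref{sec:background}; this will be done at the end.

An automaton cannot be encoded in such a game directly, since the opponent may mix its actions, or hold one for as long as it likes, and the target must remain approachable. The following model tolerates this behavior.

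\begin{definition}
A \emph{walking game} on $V$ assigns to each $\alpha\in V$ a nonempty family $\Gamma_\alpha$ of subsets of $V$ of size one or two. A \emph{walk along} a word $\alpha_1\alpha_2\cdots$ over $V$ is a sequence $q_0,q_1,\dots$ such that, for each $i$, some member of $\Gamma_{\alpha_i}$ contains both $q_{i-1}$ and $q_i$.

For $E\subseteq V$, set $\ell_E(\xi):=1-\sum_{v\in E}\ip{\Phi v}{\xi}$, and abbreviate $\ell_\alpha:=\ell_{\{\alpha\}}$. For an integer $K\geq1$, call $\Phi$ a \emph{$K$-embedding} if
\begin{equation}
\label{eq:embed}
\mu(V\setminus E)/K\leq\ell_E(\Phi\mu)\leq2\mu(V\setminus E)
\end{equation}
for all probability vectors $\mu$, whenever $E$ is a singleton or a member of some $\Gamma_\alpha$.
\end{definition}

Given a $K$-embedding, put $R:=100K^2$, $\theta:=1/(2KR)$, and $L:=8KR$. The target is the finite union of polyhedra
\begin{equation}
\label{eq:target}
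S:=\Big\{(\xi,\eta):\ \text{for all }\alpha\in V,\quad \ell_\alpha(\eta)\geq\theta\ \text{ or }\ \min_{E\in\Gamma_\alpha}\ell_E(\xi)\leq2R^{-2}\Big\}.
\end{equation}
In words, whenever the opponent's average is concentrated on $\alpha$, the player's average must be concentrated on a member of $\Gamma_\alpha$.

\subsection{Walks and Approach Strategies.}

\begin{lemma}
\label{lem:walk-to-strategy}
If every infinite word has a walk, then some strategy approaches $S$. If the walks can be chosen so that each $q_i$ depends only on $\alpha_1,\dots,\alpha_{i+\Lambda}$, for a constant $\Lambda$, then $S$ is feasible.
\end{lemma}
\begin{proof}
Say round $t$ \emph{visits} $\alpha$ if $\ell_\alpha(\Phi\bar y_t)<\theta$. By \eqref{eq:embed}, this implies $\bar y_t(V\setminus\{\alpha\})<1/(2R)$. If $s$ visits $\alpha$ and $t\geq s$ visits another vertex, then
\begin{equation}
\label{eq:gap}
s/2<s\bar y_s(\alpha)\leq t\bar y_t(\alpha)<t/(2R),\qquad\text{so that}\qquad t>Rs.
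\end{equation}

Divide time into epochs $(\tau_{i-1},\tau_i]$, with real endpoints, as follows. Let $\tau_0:=1$. Given $\tau_{i-1}$, inspect the window $W_i:=(\tau_{i-1},R^4\tau_{i-1}]$, and let $\alpha_i$ be the first vertex visited in it, or a fixed vertex if there is none. If no other vertex is visited in $W_i$, set $\tau_i:=R^2\tau_{i-1}$. Otherwise call epoch $i$ \emph{interrupted}, and set $\tau_i:=s/R$, where $s$ is the first round in $W_i$ to visit another vertex. By \eqref{eq:gap},
\[
\tau_{i-1}<\tau_i\leq R^3\tau_{i-1},
\]
all visits during epoch $i$ are to $\alpha_i$, and after an interrupted epoch $i$ there is no visit in $(\tau_i,R\tau_i)$.

Next, $\tau_i\geq R\tau_{i-1}$ for $i\geq2$. Only an interrupted epoch $i$ needs checking, and it suffices to show $s>R^2\tau_{i-1}$. If epoch $i-1$ was not interrupted, this holds because $(\tau_{i-1},R^2\tau_{i-1}]$ lies in $W_{i-1}$, where at most one vertex is visited. If it was, then the first visit in $W_i$ comes no earlier than $R\tau_{i-1}$, and \eqref{eq:gap} applies.

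It follows that any visit $t$ in an epoch $i\geq3$ satisfies
\begin{equation}
\label{eq:old}
t\geq R^2\tau_{i-2}.
\end{equation}
Indeed, $t\geq R\tau_{i-1}\geq R^2\tau_{i-2}$ if epoch $i-1$ was interrupted, and $t>\tau_{i-1}=R^2\tau_{i-2}$ if not.

Now take a walk along $\alpha_1\alpha_2\cdots$, and play the vertex $q_i$ throughout epoch $i$. Let $t>R^6\geq\tau_2$ lie in epoch $i$. If $t$ visits nothing, then $\phi_t\in S$ trivially. Otherwise it visits $\alpha_i$ alone. Some $E\in\Gamma_{\alpha_i}$ contains $q_{i-1}$ and $q_i$, and \eqref{eq:old} gives $\bar x_t(V\setminus E)\leq R^{-2}$. So $\phi_t\in S$ by \eqref{eq:embed}.

Finally, the first $i+\Lambda$ epochs and their vertices are determined by the opponent's moves up to time $R^4\tau_{i+\Lambda-1}\leq R^{3\Lambda+4}\tau_{i-1}$. Under the second hypothesis, the strategy therefore obeys $g(t)=R^{3\Lambda+4}t$.
\end{proof}

In the other direction, an opponent who changes vertices quickly enough forces the player to produce a walk.

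\begin{lemma}
\label{lem:strategy-to-walk}
Let $t_0\geq1$ be an integer, and $t_i:=L^it_0$. Suppose the opponent plays the vertex $\alpha_0$ through round $t_0$, and the vertex $\alpha_i$ during $(t_{i-1},t_i]$ for $1\leq i\leq N$. Suppose also that $\rho(\phi_{t_i},S)\leq R^{-2}$ for $0\leq i\leq N$. Let $q_i$ be a vertex of largest mass under $\bar x_{t_i}$, with ties broken by a fixed rule. Then $q_0$ lies in a member of $\Gamma_{\alpha_0}$, and $q_0,\dots,q_N$ is a walk along $\alpha_1\cdots\alpha_N$.
\end{lemma}
\begin{proof}
By \eqref{eq:embed}, $\ell_{\alpha_i}(\Phi\bar y_{t_i})\leq2/L=\theta/2$. Since $\ell_{\alpha_i}$ is 1-Lipschitz and $R^{-2}<\theta/2$, a point $(\xi,\eta)\in S$ nearest to $\phi_{t_i}$ has $\ell_{\alpha_i}(\eta)<\theta$. So $\ell_{E_i}(\xi)\leq2R^{-2}$ for some $E_i\in\Gamma_{\alpha_i}$. As $\ell_{E_i}$ is 2-Lipschitz,
\[
\bar x_{t_i}(V\setminus E_i)\leq4KR^{-2}=\frac1{25KR}<\frac1{3L}.
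\]
Because $|E_i|\leq2$, the vertex $q_i$ has mass above $1/3$ at time $t_i$, and lies in $E_i$. If $i<N$, it still has mass above $1/(3L)$ at time $t_{i+1}$, and so lies in $E_{i+1}$ too.
\end{proof}

\subsection{A Doubly Exponential Lower Bound.}

The embedding supplies one exponential, since each step of a walk multiplies time by $L$. The other comes from a device of Klein and Zimmermann~\cite[Theorem 3.1]{kz}. In a word over $\{1,\dots,n\}$, a \emph{bad pair} consists of two occurrences of some $j$ with only smaller numbers between them. A word with no bad pair contains $n$ at most once, so by induction its length is at most $2^n-1$. The words $Z_1:=1$ and $Z_n:=Z_{n-1}\,n\,Z_{n-1}$ have no bad pair and attain this length.

\begin{theorem}
\label{thm:lower}
For every $d\geq10$ and $0<\epsilon\leq10^{-7}$, there are a finite game with payoffs in the unit ball of $\R^d$, and a feasible finite union of polyhedra $S$, such that
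\[
\log_2\log_2c^*(S_\epsilon)\geq(10^7\epsilon)^{-(d-9)/16}.
\]
\end{theorem}
\begin{proof}
Let $V$ consist of the numbers $1,\dots,n$ and a set $A$ of three further vertices, called \emph{rooms}. For $a\in A$ and $1\leq j\leq n$, define
\[
\Gamma_a:=\big\{A\setminus\{a\}\big\},\qquad
\Gamma_j:=\big\{\{j,a'\}:a'\in A\big\}\cup\big\{\{i\}:j<i\leq n\big\}.
\]

\emph{Walks exist with $\Lambda=2^n$.} The walker ensures that whenever a room $a$ is read, it stands in a different room. At the start, and on reading a room, it inspects the next $2^n$ symbols. It goes to a room which differs from the one just read, if any, and from the first room among those symbols, if any. On reading a number it stays in its room, with one exception. Suppose $2^n$ consecutive numbers are followed directly by a room $a'$. These numbers contain a bad pair, say of $j$. The walker steps to $j$ at the first occurrence, waits there while the smaller numbers pass, and steps to a room other than $a'$ at the second occurrence. Each decision uses at most $2^n$ future symbols. By Lemma~\ref{lem:walk-to-strategy}, for any $K$-embedding the target \eqref{eq:target} is feasible.

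\emph{No walk along $Z_n\,a$ starts at the room $a$.} While $Z_n$ is read, a walker at $a$ can leave only by stepping to the number $j$ just read. It must then remain at $j$ as long as smaller numbers are read. The first symbol which is not a smaller number cannot be $j$, since $Z_n$ has no bad pair. It is thus a larger number or the final $a$, and in either case no member of its family contains $j$. So the walker must remain at $a$ throughout $Z_n$, and then it cannot read the final $a$.

\emph{The ratio.} Suppose a strategy obeys $g$ and guarantees $\rho(\phi_t,S)\leq R^{-2}$ for all $t\geq T$. Put $N:=2^n$, and suppose that $g(t_0)\leq L^{N-1}t_0$ for some $t_0\geq T$. In Lemma~\ref{lem:strategy-to-walk}, let $\alpha_0$ be a room and $\alpha_1\cdots\alpha_{N-1}:=Z_n$. These choices already determine $x_1,\dots,x_{t_0}$, and hence $q_0$. Now take $\alpha_N:=q_0$. The lemma says that $q_0$ is a room and begins a walk along $Z_n\,q_0$, which is impossible. Therefore
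\begin{equation}
\label{eq:ratio}
g(t)/t>L^{2^n-1}\geq2^{2^n}\qquad\text{for all }t\geq T.
\end{equation}

\emph{The embedding.} Set $k:=\lfloor(d-8)/2\rfloor\geq1$ and $K:=\lfloor(3\cdot10^4\epsilon)^{-1/4}\rfloor\geq4$. By comparing volumes, the unit ball of $\R^k$ contains $n\geq(K/2)^{k/2}$ points at mutual distance at least $\sqrt{2/K}$. Lifting them to the upper hemisphere gives unit vectors $\Phi1,\dots,\Phi n\in\R^{k+1}$ whose pairwise inner products are at most $1-1/K$. Send the rooms to three additional coordinate vectors. Each relevant $E$ contains at most one number, so $\ell_E(\Phi v)$ vanishes for $v\in E$ and lies in $[1/K,2]$ otherwise. This gives \eqref{eq:embed}. The payoffs lie in $\R^{2k+8}$; append a zero coordinate if $d$ is odd.

Now halve the payoffs and the target. A strategy approaching the $\epsilon$-neighborhood of the halved target eventually has $\rho(\phi_t,S)\leq3\epsilon\leq R^{-2}$ in the original scale. So \eqref{eq:ratio} applies to any order it obeys. Since $K/2\geq(10^7\epsilon)^{-1/4}\geq1$ and $k\geq(d-9)/2$, one has $n\geq(10^7\epsilon)^{-(d-9)/16}$.
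\end{proof}

\begin{remark}
In the worst case, then, $\log\log c^*(S_\epsilon)$ lies between two powers of $1/\epsilon$, with exponents $(d-9)/16$ and $2d$. The best constant in front of $d$ is not determined here.
\end{remark}

\appendix

\section{An Example.}
\label{sec:example}

Fix the game \eqref{eq:product} with $V=\{1,2,3,4\}$ and $\Phi$ the identity, so that $\phi_t=(\bar x_t,\bar y_t)$ records how often each player has used each action. All targets below are finite unions of polyhedra in $\R^4\times\R^4$.

\begin{theorem}
\label{thm:example}
In this game, every $c\in[0,\infty]$ is the critical ratio of a feasible target. There is also a target which is not feasible, but is approached by a strategy that sees the whole sequence $y$.
\end{theorem}
\begin{proof}
For real $u>0$, write $y_u:=y_{\lceil u\rceil}$.

\emph{Ratios $c\in[0,1]$.} Let $S^{(c)}:=\{(\xi,\eta):|\xi_1-\eta_1|\leq(1-c)/2\}$. The choice
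\[
x_t(1):=\frac{1-c}2+\int_{c(t-1)}^{ct}y_u(1)\,du
\]
obeys $g(t)=\lceil ct\rceil$, and gives $\bar x_t(1)-\bar y_t(1)=\frac{1-c}2-\frac1t\int_{ct}^ty_u(1)\,du$. So $\phi_t\in S^{(c)}$ always. Conversely, if $g(t)\leq t$, two opponent sequences which agree through round $g(t)$ produce the same $\bar x_t$, while their values of $\bar y_t(1)$ can differ by $1-g(t)/t$. This rules out $\limsup_tg(t)/t<c$.

\emph{Ratios $c\in(1,\infty]$.} Let
\[
S^{(c)}:=\Big\{(\xi,\eta):\ \text{for }i=1,2,\quad\eta_i\leq\tfrac12\ \text{ or }\ \xi_i\geq1-\tfrac1{4c}-3\eta_{3-i}\Big\}.
\]
First let $c<\infty$. Say round $t$ \emph{calls} $i\in\{1,2\}$ if $\bar y_t(i)>1/2$. In round $s$, if there is a call in $[s,cs]$, play the vertex which is called first. Otherwise play
\[
x_s(i):=\frac1c\int_{c(s-1)}^{cs}\frac{1+y_u(i)-y_u(3-i)}2\,du,\qquad i=1,2.
\]
This obeys $g(s)=\lceil cs\rceil$. Suppose round $t$ calls $1$, the other case being symmetric, and put $b:=\bar y_t(2)$. Any round $u\leq t$ which calls $2$ has $u<2bt$. So for $2bt\leq s\leq t$, either $x_s(1)=1$, or else $cs<t$ and the second rule was used. Hence
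\[
\sum_{s\leq t}\big(1-x_s(1)\big)\leq2bt+\frac1c\int_0^t\frac{1-y_u(1)+y_u(2)}2\,du\leq t\Big(\frac1{4c}+3b\Big),
\]
and $\phi_t\in S^{(c)}$. Thus $c^*(S^{(c)})\leq c$. Since $S^{(c)}$ lies within distance $1/c$ of $S^{(\infty)}$, Theorem~\ref{thm:saturation} shows that $S^{(\infty)}$ is feasible as well.

For the lower bound, suppose $g(s)\leq c_0s$ for large $s$, where $1\leq c_0<c\leq\infty$, and fix $\beta$ with $2c_0<\beta<2c$. Let the opponent play vertex $3$ for $\lceil c_0s\rceil$ rounds. This determines $\bar x_s$, and some $i\in\{1,2\}$ has $\bar x_s(i)\leq1/2$. Let the opponent continue with $i$ through round $t:=\lceil\beta s\rceil$. As $s\to\infty$,
\[
\bar y_t(i)\to1-\frac{c_0}\beta>\frac12,\qquad\bar y_t(3-i)=0,\qquad\bar x_t(i)\leq1-\frac s{2t}\to1-\frac1{2\beta}<1-\frac1{4c}.
\]
These averages stay a positive distance from $S^{(c)}$, so $c^*(S^{(c)})=c$.

\emph{The whole future.} The last target makes the player guess a symbol which the opponent may postpone indefinitely, a standard obstruction in delay games (cf.\ Klein and Zimmermann~\cite[Examples 2.2]{kz}). Call $1,2,3$ rooms, and define
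\[
\Gamma_a:=\big\{\{1,2,3\}\setminus\{a\}\big\}\quad(a=1,2,3),\qquad\Gamma_4:=\big\{\{1\},\{2\},\{3\}\big\}.
\]
The identity is a 1-embedding; let $S$ be the target \eqref{eq:target}. Every infinite word has a walk: start in a room other than the first room in the word, stay put on reading $4$, and on reading a room move to one which differs from it and from the next room in the word. By Lemma~\ref{lem:walk-to-strategy}, some strategy approaches $S$.

Suppose such a strategy obeyed an order $g$. Apply Lemma~\ref{lem:strategy-to-walk} with $t_0$ large, $\alpha_0:=1$, and $\alpha_1=\dots=\alpha_{N-1}:=4$, where $L^{N-1}t_0\geq g(t_0)$. This determines $q_0$; take $\alpha_N:=q_0$. Then $q_0$ is a room and $q_{N-1}=q_0$, but the only member of $\Gamma_{q_0}$ omits $q_0$. So $S$ is not feasible.
\end{proof}

\section{Proof of Lemma~\ref{lem:clock}.}
\label{sec:clock}

Fix $\nu\in(1,\beta)$. Set $\mu_0:=1$ and
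\[
\mu_{j+1}:=\Big\lceil\Big(1+\sqrt{\delta_{\lceil\nu^j\rceil}}\Big)\mu_j\Big\rceil,
\qquad m_t:=\mu_j\quad\text{for }\nu^j\leq t<\nu^{j+1}.
\]
Then $\mu_j\uparrow\infty$ and $\mu_{j+1}/\mu_j\to1$. For each fixed $\eta\in(0,1)$ it follows that $m_{\lceil\eta t\rceil}/m_t\to1$. Since $(1-\eta)t\,m_{\lceil\eta t\rceil}\leq M_t\leq tm_t$, this gives $tm_t/M_t\to1$. The numbers $m_s/M_t-1/t$ for $s\leq t$ sum to zero, and the last is the largest, so
\[
\sum_{s\leq t}\Big|\frac{m_s}{M_t}-\frac1t\Big|\leq2\Big(\frac{tm_t}{M_t}-1\Big)\to0.
\]

For the second property, note that $m_u\geq m_s\geq M_s/s$ for $u>s$, and that $m_u\geq(1+\sqrt{\delta_s})M_s/s$ for $u>\nu s$. Take $s$ so large that $\beta-\delta_s>\nu$, and let $t\geq(\beta-\delta_s)s$. Summing over $s<u\leq t$,
\[
\frac{M_t}{M_s}\geq\frac ts+\sqrt{\delta_s}\Big(\frac ts-\nu\Big)\geq\beta-\delta_s+\sqrt{\delta_s}\,(\beta-\delta_s-\nu).
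\]
Since $\delta_s=o(\sqrt{\delta_s})$, the right side is at least $\beta+\delta_s$ for all large $s$. \qed

\end{document}
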